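# The worst-case number of trials for cumulative based tests on binned spike trains

Claude

*Autonomous unpublished manuscript*

## Abstract

Two point processes can be compared by grouping their spike trains by spike count and evaluating the difference of the cumulative distribution functions at the observed trains. The Kolmogorov–Smirnov (K-S) and Cramér–von Mises (C-M) tests of Seth et al. have this form. We determine, to leading order in the exponent, how many trials their permutation versions need in the worst case to detect a fixed K-S divergence $\epsilon\in(0,1)$. Trains are recorded in $T$ bins with at most one spike per bin. Although there are only $2^T$ trains, the K-S test needs $T^{(1/2+o(1))T^2}$ trials and the C-M test needs $T^{(3/4+o(1))T^2}$. Both need exponentially many trials even when every train has two spikes. Using all orthant orientations at the observed trains, a refinement suggested by Seth et al., improves the worst case to $e^{\Theta(T)}$. Maximizing over all trains, observed or not, requires only $O(T^2)$ trials.

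## 1 Introduction

To decide whether a neuron responds differently in two conditions, an experimenter records a limited number of trials in each. Tests on the firing rate can miss changes in the joint distribution of the spike times. Seth et al. [1] therefore proposed K-S and C-M type divergences between the full laws of two point processes. They stratify the trains by spike count and compare cumulative distribution functions (CDFs) within each stratum. Their statistics have no tuning parameter and are cheap to compute because, as in [2], the CDFs are evaluated only at the observed trains. They leave the analysis of finite-sample power open.

Spike times are recorded on a clock, so it is natural to pose this problem with $T$ time bins. The sample space then has $2^T$ elements, and the entire law can be learned to fixed accuracy from $O(2^T)$ trials. One might expect a consistent test to need no more than a power of this number.

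We show that the tests of [1] can need far more. Fix a significance level below $1/2$ and a separation $\epsilon\in(0,1)$. The table gives the number of trials per condition at which the permutation test has power $0.9$ against every pair of binned processes with K-S divergence at least $\epsilon$.

| Statistic | Trials as $T\to\infty$ |
|---|---|
| C-M statistic of [1] | $T^{(3/4+o(1))T^2}$ |
| K-S statistic of [1], at the observed trains | $T^{(1/2+o(1))T^2}$ |
| All orthant orientations, at the observed trains | $e^{\Theta(T)}$ |
| K-S statistic maximized over all trains | $O(T^2)$ |

The last row is a standard bound, included for comparison. We also treat every $L^p$ version of the statistic and every fixed spike count $2\le n\le T-2$.

The lower bounds rest on exact cancellation. Give one train the signed mass $1$. Later than it, place three mutually incomparable trains of mass $-1$ each. The CDF vanishes at all three, but the total mass is now $-2$. Three still later trains of mass $2$ bring the total to $4$, and so on. After normalization, the CDF is zero at every train of nonzero mass except the first, where it is exponentially small. Moving many spikes at once replaces this doubling by factorial growth, and counting chains shows that the resulting exponent is optimal.

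Section 2 fixes the model and the tests. Section 3 proves the upper bounds, and Section 4 constructs the difficult alternatives. Section 5 bounds the power against them and derives the number of trials. Section 6 treats all orthant orientations, and Section 7 discusses earlier work and limitations.

## 2 Binned point process

Let $\Omega_n$ be the set of integer vectors $t=(t_1,\dots,t_n)$ with $1\le t_1<\dots<t_n\le T$, and let $\Omega=\bigcup_{n=0}^T\Omega_n$. A point process is a probability measure on $\Omega$. Write $s\preceq t$ if $s$ and $t$ have the same spike count and $s_i\le t_i$ for every $i$. For two point processes $P,Q$, put

$$h=P-Q,\qquad \mu=\frac{P+Q}{2},\qquad H(t)=\sum_{s\preceq t}h(s).$$

The K-S divergence of [1] is

$$d_{KS}(P,Q)=\sum_{n=0}^T\max_{t\in\Omega_n}|H(t)|. \tag{1}$$

Taking the supremum over $\mathbb R^n$, as in [1], gives the same value. Indeed, the set of trains below a real vector is closed under coordinatewise maxima, so it is empty or has a greatest element.

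The *sample-point divergences* are

$$\Delta_p=\Big(\sum_t\mu(t)|H(t)|^p\Big)^{1/p}\quad(1\le p<\infty),\qquad \Delta_\infty=\sum_{n=0}^T\ \max_{t\in\Omega_n,\ \mu(t)>0}|H(t)|. \tag{2}$$

An empty maximum is zero, and $1/\infty=0$. All the quantities in (1) and (2) are at most $\|h\|_1$.

We observe $N$ independent trials from each process, and a hat denotes evaluation at the empirical laws. The C-M statistic [1, eq. (9)] is $\hat\Delta_2^2$ up to normalization. The K-S statistic computed in [1] is $\hat\Delta_\infty$, the second line of their equation (4). That equation identifies it with $\hat d_{KS}$, but the two can differ when $n\ge2$.

Let $Z_1,\dots,Z_{2N}$ be the pooled trials. A *labeling* is a vector $\xi\in\{-1,1\}^{2N}$ with sum zero, and $\xi^0$ denotes the observed labeling. Each labeling gives a CDF difference

$$\hat H_\xi(t)=\frac1N\sum_i\xi_i\mathbf 1[Z_i\preceq t],$$

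while $\hat\mu$ does not depend on $\xi$. The p-value is the fraction of labelings whose statistic is at least the observed one. The permutation test rejects when the p-value is at most $\alpha$.

Throughout, $\alpha\in(0,1/2)$ and $\epsilon\in(0,1)$ are fixed. For $\mathcal L=\Omega$ or $\mathcal L=\Omega_n$, let $N^*(d,\mathcal L)$ be the least $N$ at which the test based on $\hat d$ has power at least $0.9$ against every pair on $\mathcal L$ with $d_{KS}\ge\epsilon$.

We use Hoeffding's comparison theorem [3, Theorem 4]: a continuous convex function of a sample sum has no larger expectation without replacement than with replacement. For a uniformly random labeling and a set $I$ of $k$ indices, it shows that $X=\sum_{i\in I}\xi_i$ satisfies

$$\mathbb EX^2\le k,\qquad \mathbb EX^4\le3k^2,\qquad \mathbb Ee^{\lambda X}\le e^{\lambda^2k/2}. \tag{3}$$

Finally, for a given stratum put

$$a=\min(n,T-n),\qquad b=\max(n,T-n).$$

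The map $t\mapsto(t_n-n,\dots,t_1-1)$ identifies $(\Omega_n,\preceq)$ with the Young diagrams in an $n\times(T-n)$ rectangle, ordered by inclusion. Transposition preserves inclusion. We may therefore regard trains in $\Omega_n$ as diagrams with at most $a$ rows and $b$ columns.

## 3 Sufficient number of trials

Let $\Gamma(\mathcal L)$ be the number of nonempty chains in $(\mathcal L,\preceq)$. A maximal chain in $\Omega_n$ adds $ab$ cells one at a time, each in one of $a$ rows. Every chain is a subset of a maximal chain, which has $ab+1$ elements. With $0^0=1$, this gives

$$\Gamma(\Omega_n)\le2(2a)^{ab},\qquad \Gamma(\Omega)\le2(T+1)T^{T^2/4}. \tag{4}$$

**Theorem 1** (Comparison with $d_{KS}$). *For all $P,Q$ on $\mathcal L$ and all $p\in[1,\infty]$,*

$$\Delta_p(P,Q)\ge\frac12\left(\frac{d_{KS}(P,Q)}{\Gamma(\mathcal L)}\right)^{1+1/p}. \tag{5}$$

*Proof.* Assume $P\ne Q$, and let $\rho=\max_t\min\{|h(t)|,|H(t)|\}$. At every $t$, either $|h(t)|\le\rho$ or $|H(t)|\le\rho$. In both cases,

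$$|h(t)|\le\rho+\sum_{s\prec t}|h(s)|.$$

The number $c(t)$ of chains with greatest element $t$ satisfies $c(t)=1+\sum_{s\prec t}c(s)$. Induction gives $|h(t)|\le\rho c(t)$, and hence $d_{KS}\le\|h\|_1\le\rho\Gamma(\mathcal L)$.

At a train attaining $\rho$, we have $|H(t)|\ge\rho$ and $\mu(t)\ge\rho/2$. Thus $\Delta_p\ge\rho(\rho/2)^{1/p}$, which implies (5). $\square$

The next theorem converts such comparisons into bounds on the number of trials.

**Theorem 2** (Sufficient trials). *Let $P,Q$ on $\mathcal L$ satisfy $d_{KS}\ge\epsilon$, and let $N\ge80/\epsilon^2$.*

*(a) Suppose that, for all pairs on $\mathcal L$, a nonnegative functional $d$ satisfies $d\le\|h\|_1$, and satisfies $d\ge\theta>0$ whenever $d_{KS}\ge\epsilon/2$. Then its test has power at least $0.9$ if $N\ge2^{T+1}/(\alpha\theta)^2$.*

*(b) The test based on $\hat d_{KS}$ has power at least $0.9$ if $N\ge16(T+1)^2/(\alpha\epsilon)^2$.*

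*Proof.* Choosing a maximizer and its sign in each term of (1) gives a function $f$ with

$$|f|\le1,\qquad Pf-Qf=d_{KS},\qquad \hat Pf-\hat Qf\le\hat d_{KS}.$$

The variance of $\hat Pf-\hat Qf$ is at most $2/N$. By Chebyshev's inequality, $\hat d_{KS}\ge\epsilon/2$ with probability at least $1-8/(N\epsilon^2)\ge0.9$. Fix data for which this holds.

(a) The observed statistic is at least $\theta$. If train $t$ occurs $k_t$ times in the pooled sample, (3) bounds the mean of the statistic over labelings by

$$\frac1N\sum_t\sqrt{k_t}\le\sqrt{2^{T+1}/N}.$$

By Markov's inequality, the p-value is at most $\alpha$.

(b) Suppose $k_n$ pooled trials lie in $\Omega_n$. The exponential bound in (3) and the sub-Gaussian maximal inequality bound the mean over labelings by

$$\frac1N\sum_n\sqrt{2k_n\log(2|\Omega_n|)}\le\frac{2(T+1)}{\sqrt N}.$$

Markov's inequality again applies. $\square$

## 4 Nearly invisible alternatives

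We now construct processes for which (5) is attained to leading order in the exponent. The basic block is the Möbius function of a union of levels of the Boolean lattice, written as an alternating count of chains [4, Chapter 3].

**Lemma 3** (Amplifying block). *For each $k\ge3$ there are a family $E_k$ of nonempty proper subsets of $\{1,\dots,k\}$ and a function $u_k:E_k\to\mathbb Z$ such that*

$$1+\sum_{V\in E_k,\ V\subseteq U}u_k(V)=0\qquad(U\in E_k), \tag{6}$$

*and such that $\gamma_k=1+\sum_Uu_k(U)$ satisfies*

$$|\gamma_k|\ge\max\{2,\ k!/2^{k-1}\},\qquad \sum_U|u_k(U)|\le4^k|\gamma_k|. \tag{7}$$

*For $k=3$ we may take the three singletons, with $u_3=-1$ and $\gamma_3=-2$.*

*Proof.* For $J\subseteq\{1,\dots,k-1\}$, let $E(J)$ consist of the sets whose size lies in $J$. Define $u(U)=\sum_C(-1)^{|C|}$, where $C$ ranges over chains in $E(J)$ with greatest element $U$. Deleting $U$ from each chain gives $u(U)=-1-\sum_{V\subsetneq U}u(V)$, which is (6).

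Let $f(I)$ count the chains whose set of sizes is exactly $I$, with $f(\emptyset)=1$. Then

$$\gamma(J):=1+\sum_{U\in E(J)}u(U)=\sum_{I\subseteq J}(-1)^{|I|}f(I).$$

Inclusion–exclusion gives

$$\sum_J(-1)^{|J|}\gamma(J)=f(\{1,\dots,k-1\})=k!.$$

Hence some $J$ has $|\gamma(J)|\ge k!/2^{k-1}>1$. Since $\gamma(J)$ is an integer, the first inequality in (7) follows. For this $J$, the sum $\sum|u|$ is at most the number of chains, which is at most $2^{k-1}k!\le4^k|\gamma(J)|$. The case $k=3$ is checked directly. $\square$

**Theorem 4** (Nearly invisible pair). *Put $\beta=(1-\epsilon)/2$. There is an absolute constant $C$ with the following property. For every integer $w\ge w_0(\epsilon)$, every $T\ge T_0(w)$ and every $2\le n\le T-2$, there are processes $P,Q$ on $\Omega_n$ and a number $G$ such that:*

1. *$d_{KS}(P,Q)\ge\epsilon$.*
2. *$\log G\ge\max\{ab(\log a-4),\ b/8\}$. If $n=2$, then $G\ge2^{T/2-2w-5}$.*
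3. *$H$ vanishes on the support of $\mu$ except at one train $e$. There $H(e)=\eta$ and $\mu(e)=\eta/2$, where $0<\eta\le1/(wG)$.*
4. *The least train $o\in\Omega_n$ has $P(o)=Q(o)=\beta$. For $t$ in the support of $\mu$, the numbers $q_t=\mu\{s:s\ne o,\ s\preceq t\}$ satisfy*
$$\max_tq_t\le C/w,\qquad \sum_tq_t\le C. \tag{8}$$

*Proof.* Set $M=2w+2$ and $b'=b-2M$. Since $b\ge T/2$, we may choose $T_0(w)$ so that $b\ge32$, $b'\ge b/2$ and $2M\log b\le b$. Let $o$ be the empty diagram and $e$ the one-cell diagram. We construct a signed measure $g$ and then normalize it.

*Step 1: stacking the blocks.* Suppose first that $a\ge3$. Divide the $a\times b'$ rectangle into antidiagonals, on each of which the row and column indices have constant sum. The union of all antidiagonals before a given one with any subset of that one is a diagram. An antidiagonal of length $k\ge3$ therefore supplies an order-isomorphic copy of $E_k$. Call these copies $B_1,\dots,B_r$, in increasing order, and write $k_j$ for the corresponding lengths. Here $r=a+b'-5$.

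If $a=2$, put $r=\lfloor b'/2\rfloor-1$ and $k_j=3$. Let $B_j$ consist of the three incomparable diagrams with row lengths

$$(2j,2j),\qquad(2j+1,2j-1),\qquad(2j+2,2j-2).$$

In both cases set $B_0=\{e\}$ and $k_0=3$. Every element of $B_{j-1}$ is strictly below every element of $B_j$, and

$$r\ge b'/2-2,\qquad k_r=3,\qquad k_{j-1}\le k_j+1. \tag{9}$$

Put $g(e)=S_0=1$. For $j\ge1$, define $g=S_{j-1}u_{k_j}$ on $B_j$ and $S_j=S_{j-1}\gamma_{k_j}$. Then $S_j$ is the total signed mass of $B_0\cup\dots\cup B_j$. By (6),

$$\sum_{s\preceq t}g(s)=0\qquad(t\in B_1\cup\dots\cup B_r). \tag{10}$$

Write $S=S_r$ and $G=|S|$.

*Step 2: the size of $G$.* By (7) and (9), $\log G\ge r\log2\ge b/8$. When $n=2$, we have $G=2^r\ge2^{T/2-2w-5}$. The bound $\log G\ge ab(\log a-4)$ is trivial for $a=2$.

For $a\ge3$, let $\ell_d$ be the lengths of all $a+b'-1$ antidiagonals. Their sum is $ab'$, and their mean is at least $a/3$ because $a\le2b'$. Note that $\ell!/2^{\ell-1}=1$ for $\ell=1,2$. Using (7), the bound $\ell!\ge(\ell/\mathrm e)^\ell$ and the convexity of $x\log x$, we obtain

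$$\log G\ge\sum_d\ell_d\log\frac{\ell_d}{2\mathrm e}\ge ab'\log\frac a{6\mathrm e}\ge ab\log a-2Ma\log a-3ab.$$

Since $2M\log a\le b$, assertion 2 follows.

*Step 3: the mass of the blocks.* Let $\mathcal B=\bigcup_{j=0}^rB_j$. We claim that, for an absolute constant $C_0$,

$$\sum_{t\in\mathcal B}\sum_{s\preceq t}|g(s)|\le C_0G. \tag{11}$$

Fix $j$, and put $i=r-j$ and $\kappa=\max(k_j,\dots,k_r)$. By (7), the absolute mass of $B_j$ is at most $4^\kappa|S_j|$. Each of its points is counted at most $(i+1)2^\kappa$ times in (11).

By (9), every integer from $3$ to $\kappa-1$ occurs among $k_{j+1},\dots,k_r$. Thus $G/|S_j|$ is at least $2^i$ and also at least $\prod_{k=3}^{\kappa-1}|\gamma_k|$. Taking the geometric mean gives

$$\frac G{|S_j|}\ge2^{i/2}\prod_{k=3}^{\kappa-1}|\gamma_k|^{1/2}\ge c\,2^{i/2}8^\kappa.$$

Here $c>0$ is absolute, because $|\gamma_k|\ge64$ for all large $k$. The contribution of $B_j$ to (11) is therefore at most $c^{-1}G(i+1)2^{-i/2}$. Summing over $i$ proves the claim. In particular, $\sum_{t\in\mathcal B}|g(t)|\le C_0G$.

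*Step 4: separating the processes.* For $0\le x,y\le M$, extend the first row of the full $a\times b'$ rectangle by $M+x$ cells and its second row by $y$ cells. These diagrams form a copy of the grid $\{0,\dots,M\}^2$ lying strictly above $\mathcal B$. In this grid define

$$\begin{aligned}
A&=\{(i,M-i):1\le i\le w\},\\
A'&=\{(w+1,1),\ (w+2,0)\},\\
A''&=\{(M-i,i+1):0\le i\le w\}.
\end{aligned}$$

Each set is an antichain. Both points of $A'$ lie strictly below every point of $A''$. Every point of $A$ is incomparable with every point of $A'\cup A''$.

Set $g=-S$ on $A\cup A'$, set $g=S$ on $A''$, and set $g=0$ wherever it has not been defined. The cumulative sum is $S-S=0$ on $A\cup A'$ and $S-2S+S=0$ on $A''$. The total mass is

$$S-wS-2S+(w+1)S=0.$$

At the grid point $(w,M)$, however, the cumulative sum is $(1-w)S$.

Let $g^+$ and $g^-$ be the positive and negative parts of $g$, and define

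$$\eta=\frac{2(1-\beta)}{\|g\|_1},\qquad P=\beta\delta_o+\eta g^+,\qquad Q=\beta\delta_o+\eta g^-.$$

These are probability measures with $P-Q=\eta g$. Moreover,

$$(2w+3)G\le\|g\|_1\le(2w+3+C_0)G.$$

Together with (10) and the cancellations above, this proves assertion 3. It also gives

$$d_{KS}(P,Q)\ge\eta(w-1)G\ge(1-\beta)\frac{2w-2}{2w+3+C_0}.$$

Since $1-\beta>\epsilon$, assertion 1 holds for $w\ge w_0(\epsilon)$.

Finally, $q_t=\frac\eta2\sum_{s\preceq t}|g(s)|$. By (11), the sum of $q_t$ over $\mathcal B$ is at most $C_0/(2w)$. Each of the $2w+3$ points of $A\cup A'\cup A''$ has $q_t\le(C_0+3)/(2w)$, and $q_o=0$. This proves assertion 4. $\square$

## 5 Results

### 5.1 Power of the permutation tests

A small divergence does not by itself imply low power, since the critical value may be small as well. The common atom at $o$ and the bounds (8) rule this out.

**Theorem 5** (Power stays near the level). *For every $\tau>0$ there is $w=w(\alpha,\epsilon,\tau)$ with the following property. Let $T\ge T_0(w)$ and $2\le n\le T-2$, and let $P,Q$ be the pair of Theorem 4. For every $p\in[1,\infty]$, the test based on $\hat\Delta_p$ rejects with probability at most $\alpha+\tau$ at every sample size*

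$$1\le N\le G^{2+2/p}. \tag{12}$$

*Proof.* Otherwise there is a sequence of admissible $(w,T,n,p,N)$ with $w\to\infty$ along which the power exceeds $\alpha+\tau$. After passing to a subsequence, either $N$ is constant or $N\to\infty$.

Put $J_i=\mathbf 1[Z_i=o]$. These are independent Bernoulli$(\beta)$ variables. Decompose $\hat H_\xi(t)=D_\xi+R_\xi(t)$, where

$$D_\xi=\frac1N\sum_i\xi_iJ_i,\qquad R_\xi(t)=\frac1N\sum_i\xi_i\mathbf 1[Z_i\ne o,\ Z_i\preceq t].$$

Only one stratum is occupied, so the statistic for labeling $\xi$ is $\|\hat H_\xi\|_{L^p(\hat\mu)}$, also when $p=\infty$.

*Case 1: $N$ is constant.* Since $P,Q\le2\mu$, (8) gives $\Pr(o\ne Z_j\preceq Z_i)\le2C/w$ for $i\ne j$. Thus, with probability tending to one, no two trials different from $o$ are equal or comparable. On this event,

$$\hat H_\xi(Z_i)=D_\xi+\xi_i(1-J_i)/N$$

for every $i$ and $\xi$. The statistic then agrees, for all labelings, with a symmetric function of the pairs $(\xi_i,J_i)$. The $J_i$ are exchangeable, so the permutation test based on that function rejects with probability at most $\alpha$. The power is therefore at most $\alpha+o(1)$, a contradiction.

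*Case 2: $N\to\infty$.* Let $t$ range over the support of $\mu$. By Theorem 4, the variable

$$R^0(t)=R_{\xi^0}(t)-\eta\mathbf 1[t=e]$$

has mean zero. Moreover, $NR^0(t)$ is a sum of independent centered variables bounded by one, with total variance at most $v_t=2Nq_t$. Its fourth moment is therefore at most $3v_t^2+v_t$.

Now let $\xi$ be a uniformly random labeling independent of the data. The number $k$ of trials counted in $R_\xi(t)$ has mean $v_t$ and variance at most $v_t$. By (3),

$$\mathbb E(NR_\xi(t))^4\le3\mathbb Ek^2\le3v_t^2+3v_t.$$

Thus, for both $R=R^0$ and $R=R_\xi$,

$$\mathbb E\max_t|\sqrt NR(t)|^4\le\sum_t\Big(12q_t^2+\frac{6q_t}N\Big)\le\frac{12C^2}w+\frac{6C}N\longrightarrow0. \tag{13}$$

The train $e$ also contributes negligibly. By Jensen's inequality (directly, if $p=\infty$) and (12),

$$\mathbb E\,\sqrt N\,\big\|\eta\mathbf 1_{\{e\}}\big\|_{L^p(\hat\mu)}\le\sqrt N\,\eta^{1+1/p}\le(G\eta)^{1+1/p}\le\frac1w. \tag{14}$$

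Write $U_\xi=\sqrt N\|\hat H_\xi\|_{L^p(\hat\mu)}$. The triangle inequality, (13) and (14) give

$$U_{\xi^0}=\sqrt N|D_{\xi^0}|+o_P(1),\qquad U_\xi=\sqrt N|D_\xi|+o_P(1). \tag{15}$$

Let $W$ be normal with mean zero and variance $2\beta(1-\beta)$. By the central limit theorem, $\sqrt ND_{\xi^0}$ converges in law to $W$.

Given the data, with $m=\sum_iJ_i$, the variable $ND_\xi$ is twice a centered hypergeometric variable and has variance $m(2N-m)/(2N-1)$. Since $m/(2N)\to\beta\in(0,1)$ in probability, the normal limit for the hypergeometric law shows that the conditional law of $\sqrt ND_\xi$ converges in probability to that of $W$.

By Markov's inequality, the second error in (15) is also negligible conditionally on the data. The CDF $F$ of $|W|$ is continuous, so the permutation CDF of $U_\xi$ converges uniformly to $F$ in probability. The p-value is therefore $1-F(U_{\xi^0})+o_P(1)$, which is asymptotically uniform. The power tends to $\alpha$, again a contradiction. $\square$

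### 5.2 Number of trials

**Theorem 6** (Worst-case number of trials). *There are constants $c,C,T_1>0$, depending only on $\alpha$ and $\epsilon$, such that the following hold for $T\ge T_1$ and $p\in[1,\infty]$.*

*For every $2\le n\le T-2$, with $a=\min(n,T-n)$ and $b=\max(n,T-n)$,*

$$\Big|\log N^*(\Delta_p,\Omega_n)-\Big(2+\frac2p\Big)ab\log a\Big|\le Cab, \tag{16}$$

*and $\log N^*(\Delta_p,\Omega_n)\ge c\,ab\log a$. With no restriction on the spike count,*

$$\Big|\log N^*(\Delta_p,\Omega)-\Big(\frac12+\frac1{2p}\Big)T^2\log T\Big|\le CT^2. \tag{17}$$

*Proof.* Theorems 1 and 2(a) give

$$\log N^*(\Delta_p,\mathcal L)\le(2+2/p)\log\Gamma(\mathcal L)+O(T).$$

The upper bounds follow from (4), since $T=a+b\le ab$ when $a\ge2$.

Theorem 5 with $\tau=0.1$ gives $N^*(\Delta_p,\Omega_n)>G^{2+2/p}$. The lower bound in (16) follows from $\log G\ge ab(\log a-4)$. The same inequality gives $\log G\ge\frac12ab\log a$ when $\log a\ge8$. For smaller $a$, the bound $\log G\ge b/8$ is already a constant multiple of $ab\log a$.

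Finally, take $n=\lfloor T/2\rfloor$. Then $ab\log a=\frac14T^2\log T+O(T^2)$, which gives the lower bound in (17). $\square$

The cases $p=2$ and $p=\infty$ are the first two rows of the table in Section 1. For two-spike trains, Theorem 5 keeps the power at most $\alpha+\tau$ for up to $c\,2^T$ trials with the K-S statistic and $c\,2^{3T/2}$ trials with the C-M statistic. Here $c$ depends on $\alpha,\epsilon,\tau$, and $T$ is sufficiently large. The contrast with one spike is complete for the K-S statistic, since $\Omega_1$ is totally ordered and $\Delta_\infty=d_{KS}$ there.

## 6 Using all orthant orientations

Seth et al. remark that their K-S statistic can be strengthened by allowing either $(-\infty,t_i]$ or $[t_i,\infty)$ in each coordinate. For $t\in\Omega_n$ and $\sigma\in\{-1,1\}^n$, define

$$H^\sigma(t)=\sum_{\substack{s\in\Omega_n\\ \sigma_i(s_i-t_i)\le0\ \forall i}}h(s),\qquad \Delta_{\rm all}=\sum_n\ \max_{t\in\Omega_n,\ \mu(t)>0}\ \max_\sigma|H^\sigma(t)|.$$

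**Theorem 7** (All orientations). *For all $P,Q$ on $\Omega$,*

$$3^{-T}\|P-Q\|_1\le\Delta_{\rm all}(P,Q)\le\|P-Q\|_1. \tag{18}$$

*Moreover, $\log N^*(\Delta_{\rm all},\Omega)=\Theta(T)$ as $T\to\infty$.*

*Proof.* The right inequality in (18) is immediate. For the left, let $h_n$ be the restriction of $h$ to $\Omega_n$. A train $s$ lies in exactly $\prod_i(1+\mathbf 1[s_i=t_i])$ of the orthants with corner $t$. Expanding this product gives

$$\sum_{t\in\Omega_n}h(t)\sum_\sigma H^\sigma(t)=\sum_{I\subseteq\{1,\dots,n\}}\ \sum_v\Big(\sum_{s\in\Omega_n:\ s_I=v}h(s)\Big)^2\ge\|h_n\|_2^2\ge\frac{\|h_n\|_1^2}{\binom Tn}.$$

Here $s_I$ is the restriction of $s$ to the coordinates in $I$, and the first inequality keeps only $I=\{1,\dots,n\}$. The left side is at most

$$2^n\|h_n\|_1\max_{t\in\Omega_n,\ \mu(t)>0}\max_\sigma|H^\sigma(t)|.$$

Since $2^n\binom Tn\le3^T$, this maximum is at least $3^{-T}\|h_n\|_1$. Summing over $n$ proves (18). Theorem 2(a) with $\theta=3^{-T}\epsilon/2$ now gives $N^*=O(18^T)$.

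For the lower bound we use precisely timed trains with $n=\lfloor T/3\rfloor$ spikes. The first spike is in bin $1$ under $P$ and in bin $2$ under $Q$. Under both laws, each spike $i\ge2$ is independently uniform on $\{3i-2,3i-1,3i\}$. Then $d_{KS}(P,Q)=1$.

Consider three trials $x,y,z$ with distinct indices. In each coordinate $i\ge2$, the values $y_i$ and $z_i$ lie strictly on opposite sides of $x_i$ with probability $2/27$. If this happens in some coordinate, no orthant with corner $x$ contains both $y$ and $z$. Hence, except with probability

$$(2N)^3(25/27)^{n-1}, \tag{19}$$

every orthant with corner at a trial contains at most one other trial.

Suppose this event holds and $N\ge2$. Under any labeling, each trial has a partner with the same label, and some orthant at that trial contains the partner. The statistic therefore equals $2/N$ for every labeling, so the p-value is one. For $N=1$ the p-value is always one. Thus (19) bounds the power, and $N^*\ge c(27/25)^{T/9}$ for an absolute constant $c>0$. $\square$

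## 7 Conclusion

On binned spike trains, the sample-point divergences distinguish all pairs of distinct processes, but the corresponding tests can need $T^{\Theta(T^2)}$ trials. The choice of $L^p$ norm changes only the constant in this exponent. Using all orientations reduces the worst case to a single exponential. By Theorem 2(b), the stratified divergence (1) itself can be tested with polynomially many trials, so the loss comes from evaluating it only at the observed trains.

It was known that this restriction can be harmful. The full multivariate supremum goes back to Bickel [5], and the restriction to data points to Fasano and Franceschini [2]. Jacobs, Namjoo and Phillips [6] give Vapnik–Chervonenkis bounds for the former and show that the latter can change substantially when one observation is added. Diakonikolas, Kane and Liu [7] use planar laws on the edges of a tilted square, which agree on quadrants with corners on that square, to prove testing lower bounds. Neither work determines the cost of the restriction at a given finite resolution.

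The combinatorial ingredients also have precedents. The alternating chain count is P. Hall's formula, and the inclusion–exclusion over levels is standard [4]. Ziegler [8] showed that stacked antichains maximize the absolute Möbius function among posets of a given size. Sagan, Yeh and Ziegler [9] studied the corresponding problem for rank selections of Boolean lattices. Our contribution is to turn this growth into well-separated point processes, control the permutation tests at every sample size in (12), and match the resulting exponent from above.

These are worst-case results for equal sample sizes and exact permutation calibration. The processes in Theorem 4 have carefully balanced probabilities, so the results do not conflict with the simulations in [1]. We have not determined the term of order $ab$ in (16). In particular, the exact exponential growth rate for a fixed number of spikes remains open.
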